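# The exact risk of moment estimators in a high-dimensional mixture of linear regressions with one known component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordes, Kojadinovic and Vandekerkhove fitted a mixture of two linear regressions, one of them known, by the method of moments. We determine how far this approach can be improved when there are $n$ observations, $d$ standard Gaussian covariates, and the unknown component has a small weight $\pi$. A moment estimator of degree $D$ is here any polynomial of degree at most $D$ in the covariates whose coefficients are arbitrary functions of the responses.

Fix arbitrary error distributions and let $d\to\infty$, $\pi\to0$, $n\pi^2/d\to a$, $D\to\infty$ and $D=o(d)$. For all but countably many $a$, we find the exact limit of the minimax quadratic risk of such estimators for the direction of the slope. The lower bound is nonasymptotic.

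If the known component is standard normal and the other is noiseless, with zero intercept and a slope of unit length, the limit is $(1+\sqrt{1-4a})/2$ for $a<1/4$ and $0$ for $a>1/4$. Exhaustive search needs only about $d/\pi$ observations. The gap persists under small normal errors, and $D=o(d)$ cannot be relaxed to $D=O(d)$. The lower bound concerns moment estimators, not all polynomial-time algorithms.

**Contents.** 1 Introduction. 2 Problem and notation. 3 Lower bound. 4 Estimation. 5 Illustration. 6 Conclusion and possible extensions. Appendices A–E.

## 1. Introduction

In many applications only a minority of the observed units respond to the explanatory variables, while the others follow a baseline that can be calibrated in advance. When the responding units are not labelled, a natural model is a mixture of two linear regressions in which one component is known.

Parametric mixtures of regressions were estimated in [17], and minimax rates for two components were obtained in [5]. Unspecified error distributions were considered in [11, 12, 14]. The model with a known component was introduced by Vandekerkhove [22], who minimized a contrast built on the symmetry of the errors. Bordes, Kojadinovic and Vandekerkhove [3] replaced that optimization by a few empirical moments. For one covariate, they obtained a fast, asymptotically normal estimator without symmetry.

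Section 7.2 of [3] observes that several covariates give rise to many possible moment estimators. This leaves three questions. First, how accurate is the best one? Second, how much is gained from moments of higher order? Third, does the method as a whole lose anything against an expensive search?

Such questions belong to the theory of low-degree estimation initiated by Schramm and Wein [19]. Sharp thresholds for several matrix and graph models were found in [20]. For a rank-one matrix in additive Gaussian noise, Montanari and Wein [15] showed that the best polynomials of constant degree match approximate message passing (AMP). Growing degrees were treated by Li [13] and by Fu, Jones, Sohn and Wein [9]. The last paper is the closest to the present one: it reaches every degree sublinear in the dimension and shows that this range is optimal.

For regression with $n$ proportional to $d$, AMP was analyzed in [18], compared with the Bayes estimator in [2], shown to be optimal among first-order methods in [4], and applied to mixtures in [21]. Low-degree bounds for testing were given in [1] for sparse mixtures and in [7] for single-index models. A different model, in which a fraction $\pi$ of the responses is exact and the rest receive additive noise, was studied in [8]; see also [6]. A statistical query bound of order $\sqrt d/\pi^2$, up to logarithms, is proved in [8], and the order $d/\pi^2$ is conjectured. We do not address that conjecture. To our knowledge, the exact risk of polynomials of growing degree has not been determined for any mixture of regressions.

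This paper answers the three questions for Gaussian covariates and a rare unknown component. The main result is the exact limiting risk of moment estimators of degree $o(d)$ on the scale $n\asymp d/\pi^2$. No condition is placed on the two error distributions or on the speed at which $\pi$ vanishes. The value is the one obtained by formally letting $\pi\to0$ in the state evolution of AMP [2, 18]. The contribution is the proof, in particular a short induction for the lower bound.

In the simplest example, the relative error of the best moment estimator stays above $1/2$ until $n=d/(4\pi^2)$ and then drops to zero. At that point the first-moment estimator still has error $4/5$. Exhaustive search succeeds as soon as $n$ is slightly larger than $d/\pi$.

Section 2 defines the model and the estimators. Section 3 states the lower bound, and Section 4 constructs estimators that match it. Section 5 treats normal errors, and Section 6 discusses extensions. The proofs are in the appendices.

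## 2. Problem and notation

Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, let $Z$ be Bernoulli with parameter $\pi\in(0,1)$, and let $\varepsilon^*$ and $\varepsilon$ have distributions $F^*$ and $F$. These four variables are independent. Once the known regression function has been subtracted, the model of [3, Section 7.2] reads

$$
Y=(1-Z)\,\varepsilon^*+Z\,(\alpha+\beta^\top X+\varepsilon). \tag{2.1}
$$

We observe $n$ independent copies $(X_i,Y_i)$ and write $\beta=bu$, with $b>0$ and $|u|=1$. Here $|\cdot|$ is the Euclidean norm of a vector or tensor. Unless stated otherwise, $F^*$ and $F$ are arbitrary.

A *moment estimator of degree $D$* is a statistic

$$
\hat u=\sum_M w_M(Y_1,\dots,Y_n)\,M(X_1,\dots,X_n),
$$

where $M$ runs over the monomials of degree at most $D$ in the $nd$ covariate entries and the $w_M:\mathbb R^n\to\mathbb R^d$ are measurable. The $w_M$ may depend on every parameter except $u$.

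The class contains $n^{-1}\sum_iY_iX_i$, which estimates the vector $\pi\beta$ used in [3]. More generally, it contains all polynomials, of total degree at most $D$ in the covariates, in empirical moments with arbitrarily transformed responses. It does not contain ratios or maximizers of such quantities, but scalars such as $\pi$ and $b$, which [3] estimates by ratios, may be used as if known. The object of study is

$$
R_D=\inf_{\hat u}\ \sup_{|u|=1}\ \mathbb E_u|\hat u-u|^2\in[0,1],
$$

where the infimum is over moment estimators of degree $D$.

The symmetric Hermite tensors $H_j(x)\in(\mathbb R^d)^{\otimes j}$ are defined by

$$
\sum_{j\ge0}\frac{\langle H_j(x),v^{\otimes j}\rangle}{\sqrt{j!}}=\exp\big(v^\top x-|v|^2/2\big). \tag{2.2}
$$

In dimension one they are the orthonormal Hermite polynomials $h_j$. Let $P=I_d-uu^\top$. For symmetric tensors $S,S'$, fixed $u$ and real $t$, (2.2) gives

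$$
\mathbb E\langle S,H_j(X)\rangle\langle S',H_{j'}(X)\rangle=\mathbf 1(j=j')\langle S,S'\rangle,
\qquad
\mathbb E H_j(tu+PX)=h_j(t)\,u^{\otimes j}. \tag{2.3}
$$

Put $T=u^\top X$ and $Y^\circ=\alpha+bT+\varepsilon$. For $j\ge1$ and bounded measurable $g$, define

$$
\theta_j(g)=\mathbb E\{g(Y^\circ)h_j(T)\},\qquad
c_j=\sup\Big\{\theta_j(g)^2:\int g^2\,\mathrm dF^*\le1\Big\}\in[0,\infty].
$$

Similar coefficients are used in [7]. Integration by parts gives $\theta_1(\arctan)>0$, so $c_1>0$. If $F^*$ has a positive density $f^*$, and $f^\circ$ is the density of $Y^\circ$, then $\theta_j(g)=(-b)^j(j!)^{-1/2}\int g\,(f^\circ)^{(j)}$. Hence

$$
c_j=\frac{b^{2j}}{j!}\int\frac{\{(f^\circ)^{(j)}\}^2}{f^*}. \tag{2.4}
$$

The model will enter the limiting risk only through

$$
I(q)=\sum_{j\ge1}j\,c_j\,q^{j-1}\in(0,\infty],\qquad 0<q<1.
$$

## 3. Lower bound

The first result holds at every sample size and for every $\pi\in(0,1)$. Its proof is in Appendix A.

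**Proposition 3.1.** *Let $0<q<1$ and $0<\gamma<q/(1-q)$. There is a constant $\kappa>0$, depending only on $q$ and $\gamma$, such that*

$$
n\pi^2I(q)\le\gamma(1-\pi)\,d\quad\text{and}\quad D+1\le\kappa d
\qquad\Longrightarrow\qquad R_D\ge1-q .
$$

The proof is a degree-sensitive analogue of the van Trees inequality [10]. The correlation of an estimator with $u$ is bounded once by its component along $u$, and once, after an integration by parts, by its orthogonal component. Integration by parts lowers the degree, which permits an induction.

As in [19, 20], second moments are controlled through the independent noise underlying the data. Here that noise is supplied by the known component: the covariates of the observations with $Z_i=0$ are Gaussian and independent of everything else.

## 4. Estimation

We consider the following assumptions.

**A1.** The quantities $\alpha,b,F^*,F$ are fixed, while $d\to\infty$, $\pi\to0$ and $n\pi^2/d\to a\in(0,\infty)$.

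**A2.** The errors $\varepsilon^*$ and $\varepsilon$ have finite fourth moments.

Assumption A2 is needed only in Section 4.3. With the convention $\inf\emptyset=1$, let

$$
q_-(a)=\inf\{q\in(0,1):a(1-q)I(q)\le q\},\qquad
q_+(a)=\inf\{q\in(0,1):a(1-q)I(q)<q\}.
$$

For $a<a'$ we have $q_-(a)\le q_+(a)\le q_-(a')$. The two functions therefore agree outside a countable set.

### 4.1. Tree statistics

Following the use of trees in [15, 20], consider a finite rooted tree $\tau$ whose vertices $v$ are labelled by bounded measurable functions $g_v$. Every vertex has an *upper edge*, which joins it to its parent or, at the root, is left dangling. Let $j_v$ be one plus the number of children of $v$.

Given an injection $\iota$ from the vertices to $\{1,\dots,n\}$, place at each $v$ the tensor

$$
\frac{\pi}{d}\sqrt{j_v}\;g_v(Y_{\iota(v)})\,H_{j_v}(X_{\iota(v)})
$$

and contract indices along the edges. The dangling edge leaves a vector in $\mathbb R^d$. The *tree statistic* $S_\tau$ is the sum of these vectors over $\iota$. If $\tau$ has $|\tau|$ vertices, $S_\tau$ is a moment estimator of degree $2|\tau|-1$. For fixed $\tau$, it takes polynomially many arithmetic operations and label evaluations.

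The next result is established in Appendix B.

**Proposition 4.1.** *Under A1, for every $q\in(0,q_-(a))$ there is a finite linear combination $S$ of tree statistics, with trees, labels and coefficients not depending on $d$, such that*

$$
\limsup\ \sup_{|u|=1}\mathbb E_u|S-u|^2\le1-q .
$$

### 4.2. The exact limiting risk

Suppose that $a(1-q)I(q)<q$ and $D=o(d)$. Under A1, Proposition 3.1 then applies for large $d$ with any $\gamma$ strictly between $aI(q)$ and $q/(1-q)$. Together with Proposition 4.1, this proves the main result.

**Proposition 4.2.** *Assume A1, and let $D\to\infty$ with $D=o(d)$. Then*

$$
1-q_+(a)\le\liminf R_D\le\limsup R_D\le1-q_-(a).
$$

*In particular, $R_D\to1-q_-(a)$ for all but countably many $a$.*

If some $c_j$ is infinite, the limit is zero for every $a$. This happens, for instance, when $Y^\circ$ has much heavier tails than $\varepsilon^*$. The difficult case is that of a second component hidden inside the first.

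### 4.3. Unknown nuisance parameters

The estimator of Proposition 4.1 uses the nuisance parameters. They can be dispensed with by applying the moment relations of [3] to a few constructed covariates.

Enumerate as $\tau_1,\tau_2,\dots$ the trees whose labels are nonnegative integer powers of $\arctan$, starting with the single vertex labelled $\arctan$. Set aside $n'=\lceil n/\log d\rceil$ observations. From the others, compute the orthogonal projector $\Pi$ onto the span of the $S_{\tau_r}$ with $r\le\log d$. This span does not involve the factor $\pi$. With sums over the observations set aside, define

$$
\hat\varrho=\frac1{n'}\sum_iY_i\,\Pi X_i,\qquad
\hat\nu=\frac1{2n'}\sum_iY_i^2\big(|\Pi X_i|^2-\operatorname{tr}\Pi\big),\qquad
\hat\beta=\frac{\hat\nu}{|\hat\varrho|^2}\,\hat\varrho,
$$

with $\hat\beta=0$ if $\hat\varrho=0$. This estimator is not a polynomial, but it depends on the data alone. The following is proved in Appendix C.

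**Proposition 4.3.** *Under A1 and A2,*

$$
\limsup\ \sup_{|u|=1}\mathbb E_u\min\big\{1,\ |\hat\beta-\beta|^2/b^2\big\}\le1-q_-(a).
$$

## 5. Illustration

Throughout this section,

$$
F^*=\mathcal N(0,1),\qquad F=\mathcal N(0,\sigma^2),\qquad\alpha=0,\qquad b^2=1-\sigma^2,\qquad0\le\sigma<1. \tag{5.1}
$$

The response is standard normal in both components. By (2.4), $c_j=b^{2j}$, so that $I(q)=b^2/(1-b^2q)^2$.

### 5.1. A sharp threshold

The values $q_\pm(a)$ are the first points at which

$$
\Lambda(q)=\frac{q(1-b^2q)^2}{b^2(1-q)}
$$

reaches and exceeds the level $a$. The derivative of $\Lambda$ has the sign of $2b^2q^2-3b^2q+1$. The limiting risk is therefore continuous in $a$ when $\sigma\ge1/3$, and has a jump when $\sigma<1/3$.

For $\sigma=0$ we have $\Lambda(q)=q(1-q)$. Under the conditions of Proposition 4.2,

$$
R_D\longrightarrow
\begin{cases}
\dfrac{1+\sqrt{1-4a}}2,&a<1/4,\\[2mm]
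0,&a>1/4.
\end{cases} \tag{5.2}
$$

By comparison, $n^{-1}\sum_iY_iX_i$ has mean $\pi u$ and mean squared norm $\{1+o(1)\}(\pi^2+d/n)$. Its best deterministic multiple thus has limiting risk $1/(1+a)$.

| $a$ | 0.10 | 0.20 | 0.24 | 0.26 | 1 |
|---|---|---|---|---|---|
| First moment | 0.909 | 0.833 | 0.806 | 0.794 | 0.500 |
| Best moment estimator | 0.887 | 0.724 | 0.600 | 0 | 0 |

Since $I(1/2)\le4$, Proposition 3.1 also gives a bound uniform in $\sigma$ and $\pi$. For every $\gamma\in(0,1)$ there is $\kappa>0$ such that

$$
n\le\gamma\,\frac{(1-\pi)d}{4\pi^2}\quad\text{and}\quad D+1\le\kappa d
\qquad\Longrightarrow\qquad R_D\ge\frac12. \tag{5.3}
$$

### 5.2. Comparison with exhaustive search

Let $\sigma=0$. Almost surely, any $d$ of the equations $Y_i=v^\top X_i$ determine $v$, and a further equation with $Z_i=0$ then fails. If at least $d+1$ observations have $Z_i=1$, then $u$ is almost surely the only vector satisfying $d+1$ equations. Thus, for fixed $\delta>0$, a sample size $n\ge(1+\delta)d/\pi$ gives exact recovery with probability tending to one. In view of (5.3), there is a gap for every fixed $\pi<1/5$.

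The gap does not depend on having a degenerate error. For $0<\sigma\le1/2$, fix a $\sigma$-net of the unit sphere with at most $(3/\sigma)^d$ points. Let $\check u_\sigma$ be the first point of the net that maximizes

$$
N(v)=\#\{i:\ |Y_i|\le3,\ |Y_i-b\,v^\top X_i|\le\sigma\}.
$$

Appendix D proves the following bound.

**Proposition 5.1.** *In model (5.1), let $0<\sigma\le1/2$ and $n\pi^2\ge270(\sigma+\pi)\,d\log(3/\sigma)$. Then, for every $u$,*

$$
\Pr(|\check u_\sigma-u|>4\sigma)\le2(\sigma/3)^d .
$$

For $\sigma=\pi\le1/2$, the search has error at most $4\pi$, with high probability, from $540\,d\,\pi^{-1}\log(3/\pi)$ observations. By (5.3), moment estimators of sublinear degree need a sample size of order $d/\pi^2$ merely to bring the risk below $1/2$.

### 5.3. The range of degrees

As in the matrix model of [9], the restriction $D=o(d)$ is necessary. The proof is in Appendix E.

**Proposition 5.2.** *In model (5.1), assume A1, $0<\sigma<1/2$ and $a>270\,\sigma\log(3/\sigma)$. Then there is a constant $C$ such that $\limsup R_{\lceil Cd\rceil}\le17\sigma^2$.*

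Fix $a<1/4$ and a sufficiently small $\sigma>0$. For large $d$, the risk is at least $1/2$ when the degree is a small multiple of $d$, and is of order at most $\sigma^2$ when it is a large multiple.

## 6. Conclusion and possible extensions

For Gaussian covariates and a rare unknown component, the accuracy of moment estimators of sublinear degree is governed by the equation $a(1-q)I(q)=q$. Higher moments can improve greatly on the first. They can nevertheless require a sample larger, by a factor of order $1/\pi$, than exhaustive search does.

The lower bound treats $F^*$ as known, while the estimator of Section 4.3 does not use it. Both results therefore carry over to the model of [3, Section 7.1], in which the first component has an unknown scale.

The exact risk for fixed $\pi$, the behavior at a jump, and non-Gaussian designs remain open. Low-degree bounds are commonly read as evidence of computational hardness, but that reading has known exceptions (see the discussion in [20]). No lower bound for arbitrary polynomial-time algorithms is claimed here.

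## Appendix A: Proof of Proposition 3.1

The proof rests on three lemmas. The first collects two standard consequences of Gaussian and tensor calculus.

**Lemma A.1.**

*(i) Let $p$ be an $\mathbb R^d$-valued polynomial of degree at most $D$ in independent $\mathcal N(0,I_d)$ vectors $G_1,\dots,G_N$. Write $\nabla_i$ and $\operatorname{div}_i$ for the gradient and divergence in $G_i$. Then*

$$
\sum_i\mathbb E|\nabla_ip|^2\le D\,\mathbb E|p|^2,\qquad
\sum_i\mathbb E(\operatorname{div}_ip)^2\le(d+D)\,\mathbb E|p|^2 .
$$

*The first inequality also holds for scalar polynomials.*

*(ii) Let a tensor $S$ be symmetric in a group of $m\ge1$ indices. Let $S'$ be obtained by contracting one of them with an index outside the group. Then $m|S'|^2\le(d+m-1)|S|^2$.*

*Proof.* (i) The first inequality follows from the Hermite expansion. For the second, put $g_i=\operatorname{div}_ip$ and $V=\sum_i(g_iG_i-\nabla_ig_i)$. Gaussian integration by parts gives $\sum_i\mathbb Eg_i^2=\mathbb E\,p^\top V$ and

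$$
\mathbb E|V|^2=d\sum_i\mathbb Eg_i^2+\sum_{i,l}\mathbb E\langle\nabla_lg_i,\nabla_ig_l\rangle .
$$

The last sum is at most $\sum_{i,l}\mathbb E|\nabla_lg_i|^2\le D\sum_i\mathbb Eg_i^2$. The Cauchy–Schwarz inequality concludes.

(ii) After fixing the remaining indices, we may assume that $S$ has order $m+1$. The adjoint of $S\mapsto S'$ sends a symmetric tensor $R$ of order $m-1$ to $\sum_se_s\otimes\operatorname{Sym}(e_s\otimes R)$. If $R_s$ denotes the slice of $R$ with first index $s$, then

$$
|\operatorname{Sym}(e_s\otimes R)|^2=\frac1m|R|^2+\frac{m-1}m|R_s|^2,
$$

the last term being absent when $m=1$. Summing over $s$ shows that the adjoint has squared norm $(d+m-1)/m$. ∎

In the rest of this appendix, $u$ is uniform on the unit sphere, and $\mathbb E$ also averages over $u$. Assume that $n\pi^2I(q)\le\gamma(1-\pi)d$. In particular, every $c_j$ is finite. Since $\gamma/(1+\gamma)<q$, we can choose $\eta\in(0,1)$ and then $\kappa\in(0,1]$ such that

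$$
(1+\sqrt2\,\eta)^2\frac{\gamma}{1+\gamma}\le q,\qquad
\sqrt\kappa\,\Big(1+3\sqrt\gamma+\sqrt{2/q}+\sqrt2/\eta\Big)\le\eta\sqrt\gamma. \tag{A.1}
$$

A *tensor of type $(k,m,D)$* is a statistic $f$ with values in $(\mathbb R^d)^{\otimes(k+m)}$. Its entries are polynomials of degree at most $D$ in the covariates, with bounded measurable functions of the responses as coefficients. Of its indices, $k$ are designated as *free* and $m$ as *damped*. We use the following notation:

- $\bar f$ is the scalar obtained by contracting every index of $f$ with $u$;
- $\tilde f$ is obtained by applying $W=uu^\top+\eta P$ to every damped index;
- $\|f\|^2=\mathbb E|\tilde f|^2$ and $\|f\|_i^2=\mathbb E(|\tilde f|^2\mid Z_i=0)$;
- $\Delta_i(f)=\mathbb E\{T_i\bar f-u^\top\nabla_i\bar f\}$, where $T_i=u^\top X_i$ and $\nabla_i$ differentiates in $X_i$ with the responses held fixed.

Suppose that $k\ge1$, and take the first index to be free. Let $f_s$ be the slices of $f$ along that index, and put $\operatorname{div}_if=\sum_s\partial f_s/\partial X_{is}$. The additional index of $\nabla_if$ is declared free. Let $f'$ be the contraction of the first index with another free index, and $f''$ its contraction with a damped index. Either is zero if there is no such index.

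**Lemma A.2.** *Let $f$ have type $(k,m,D)$ with $k\ge1$, and be symmetric in its free indices and in its damped indices. Then*

$$
(d+k+m-2)\,\mathbb E\bar f=(k-1)\,\mathbb E\overline{f'}+m\,\mathbb E\overline{f''}
+\sum_{i=1}^n\big\{\Delta_i(\operatorname{div}_if)-\Delta_i(\nabla_if)\big\}. \tag{A.2}
$$

*Proof.* Rotating $u$ and all the $X_i$ together, with the responses unchanged, preserves the joint distribution. Let $\Omega$ be antisymmetric, and let $\Phi$ be a polynomial in $(u,X_1,\dots,X_n)$ with bounded coefficients depending on the responses. Differentiating along $e^{t\Omega}$ gives

$$
\mathbb E\Big\{\langle\Omega u,\nabla_u\Phi\rangle+\sum_i\langle\Omega X_i,\nabla_i\Phi\rangle\Big\}=0 .
$$

Let $p$ be the vector with entries $p_s=\overline{f_s}$, regarded as polynomials in $u\in\mathbb R^d$. Take $\Omega=e_re_s^\top-e_se_r^\top$ and $\Phi=u_rp_s$, and sum over $r$ and $s$. With $\partial_i=u^\top\nabla_i$, this yields

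$$
\mathbb E\Big[(d-1)\,u^\top p-\operatorname{tr}(P\nabla_up)+\sum_i\big\{\langle PX_i,\partial_ip\rangle-T_i\operatorname{tr}(P\nabla_ip)\big\}\Big]=0 .
$$

Given $u$, $T_i$, $Y_i$ and the other observations, $PX_i$ is standard Gaussian on $u^\perp$. Hence $\mathbb E\langle PX_i,\partial_ip\rangle=\mathbb E\,\partial_i\operatorname{tr}(P\nabla_ip)$. It remains to substitute $u^\top p=\bar f$ and

$$
\operatorname{tr}(P\nabla_up)=(k-1)\overline{f'}+m\overline{f''}-(k+m-1)\bar f,\qquad
\operatorname{tr}(P\nabla_ip)=\overline{\operatorname{div}_if}-\overline{\nabla_if}.\qquad∎
$$

**Lemma A.3.** *If $f$ has type $(k,m,D)$ and $k+m+D\le\kappa d$, then $|\mathbb E\bar f|\le q^{k/2}\|f\|$.*

*Proof.* We use induction on $D$ and, for fixed $D$, on $k$, treating all admissible $m$ at once. If $k=0$, then $Wu=u$ gives $|\bar f|\le|\tilde f|$, and the claim follows.

Let $k\ge1$. Symmetrizing within each group of indices preserves $\bar f$ and does not increase $\|f\|$. We may therefore assume the symmetry required in Lemma A.2, and that $\|f\|=1$. Define $A$ and $B$ as the $L^2$ norms of $\tilde f$ after applying, respectively, $uu^\top$ and $P$ to the first index. Then $A^2+B^2=1$. Put

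$$
\ell=q^{-(k-1)/2}\,|\mathbb E\bar f| .
$$

We have to show that $\ell^2\le q$.

*Step 1: the component along $u$.* Declare the first index damped. The induction hypothesis for type $(k-1,m+1,D)$ gives $\ell^2\le A^2+\eta^2B^2$. Hence

$$
\ell\le1\qquad\text{and}\qquad\ell\le A+\eta. \tag{A.3}
$$

In the remaining steps, the first index is free again.

*Step 2: the contractions.* When present, $f'$ and $f''$ have types $(k-2,m,D)$ and $(k-1,m-1,D)$. The tensor $\widetilde{f'}$ is a contraction of $\tilde f$. The tensor $\widetilde{f''}$ is a contraction of $\tilde f$ after $W^{-1}$, of operator norm $1/\eta$, has been applied to the first index. The induction hypothesis, Lemma A.1(ii) and $k,m\le\kappa d\le d$ give

$$
(k-1)|\mathbb E\overline{f'}|+m|\mathbb E\overline{f''}|
\le q^{(k-1)/2}\,d\sqrt{2\kappa}\,\big(q^{-1/2}+\eta^{-1}\big). \tag{A.4}
$$

*Step 3: one observation.* If $D=0$, the sum in (A.2) vanishes. Otherwise, let $g$ have type $(k',m,D-1)$ with $k'\le k+1$. We claim that

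$$
|\Delta_i(g)|\le\pi\,q^{k'/2}\sqrt{I(q)}\;\|g\|_i. \tag{A.5}
$$

Expand $g$ in the variable $X_i$ as

$$
g=\sum_{j=0}^{D-1}\big\langle g^{(j)}_{Y_i},H_j(X_i)\big\rangle .
$$

For each real $y$, the coefficient $g^{(j)}_y$ depends only on the other observations. It is symmetric in its $j$ additional indices, which we declare free. It thus has type $(k'+j,m,D-1-j)$, and these three numbers sum to at most $k+m+D$. By the induction hypothesis, the bounded function $\varphi_j(y)=\mathbb E\,\overline{g^{(j)}_y}$ satisfies

$$
\varphi_j(y)^2\le q^{k'+j}\|g^{(j)}_y\|^2 .
$$

Given $Z_i=0$, the variables $X_i\sim\mathcal N(0,I_d)$ and $Y_i\sim F^*$ are independent of each other and of $u$ and the other observations. The first identity in (2.3) therefore gives

$$
\sum_jq^{-j}\int\varphi_j^2\,\mathrm dF^*\le q^{k'}\sum_j\int\|g^{(j)}_y\|^2\,\mathrm dF^*(y)=q^{k'}\|g\|_i^2. \tag{A.6}
$$

Next, $(T_i,Y_i)$ is independent of $u$, $PX_i$ and the other observations, taken jointly. Write $X_i=T_iu+PX_i$ and average over the latter variables. By the second identity in (2.3), $\bar g$ becomes $\sum_j\varphi_j(Y_i)h_j(T_i)$, and $u^\top\nabla_i$ becomes differentiation in $T_i$. Since $th_j(t)-h_j'(t)=\sqrt{j+1}\,h_{j+1}(t)$,

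$$
\Delta_i(g)=\sum_j\sqrt{j+1}\;\mathbb E\{\varphi_j(Y_i)h_{j+1}(T_i)\}=\pi\sum_j\sqrt{j+1}\;\theta_{j+1}(\varphi_j).
$$

The known component contributes nothing, because $Y_i$ and $T_i$ are independent on $\{Z_i=0\}$. Now $\theta_{j+1}(\varphi_j)^2\le c_{j+1}\int\varphi_j^2\,\mathrm dF^*$. The Cauchy–Schwarz inequality and (A.6) prove (A.5).

*Step 4: summing over the observations.* For any tensors $g_i$,

$$
\sum_i\|g_i\|_i^2=\frac1{1-\pi}\,\mathbb E\sum_{i:Z_i=0}|\tilde g_i|^2 .
$$

Condition on $u$, on all the $Z_i$ and $Y_i$, and on the $X_i$ with $Z_i=1$. The remaining $X_i$ are independent standard Gaussian vectors, and $\tilde f$ is a polynomial of degree at most $D$ in them. We can thus apply Lemma A.1(i), with all indices but the first held fixed.

Split the first index according to $I_d=P+uu^\top$. For the first part, use the divergence inequality. The divergence of the second part is a derivative in the direction $u$, so the gradient inequality applies to it. We obtain

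$$
\Big(\sum_i\|\operatorname{div}_if\|_i^2\Big)^{1/2}\le\frac{\sqrt{d+D}\,B+\sqrt D\,A}{\sqrt{1-\pi}},\qquad
\Big(\sum_i\|\nabla_if\|_i^2\Big)^{1/2}\le\frac{\sqrt D}{\sqrt{1-\pi}} .
$$

Use (A.5) with $k'=k-1$ and $k'=k+1$, and then the Cauchy–Schwarz inequality in $i$. The sum in (A.2) is at most, in absolute value,

$$
q^{(k-1)/2}\sqrt{\frac{n\pi^2I(q)}{1-\pi}}\;\big(\sqrt d\,B+3\sqrt D\big)
\le q^{(k-1)/2}\,d\sqrt\gamma\,\big(B+3\sqrt\kappa\big). \tag{A.7}
$$

*Step 5: conclusion.* Since $k\ge1$, we have $d+k+m-2\ge d-1$ and $\ell\le1\le\kappa d\le d\sqrt\kappa$. Combining (A.2), (A.4) and (A.7), and then using (A.1),

$$
\ell\le\sqrt\gamma\,B+\sqrt\kappa\,\Big(1+3\sqrt\gamma+\sqrt{2/q}+\sqrt2/\eta\Big)\le\sqrt\gamma\,(B+\eta).
$$

Together with (A.3), this gives

$$
\ell^2\Big(1+\frac1\gamma\Big)\le(A+\eta)^2+(B+\eta)^2\le(1+\sqrt2\,\eta)^2 .
$$

By (A.1), $\ell^2\le q$. ∎

**Proof of Proposition 3.1.** Let $\hat u$ be a moment estimator of degree $D$ with finite maximal risk. Multiply it by the indicator that all its coefficients have norm at most $K$. The product has type $(1,0,D)$ and converges to $\hat u$ in $L^2$ as $K\to\infty$. Lemma A.3 thus gives $\mathbb E\,u^\top\hat u\le\sqrt q\,t$, where $t^2=\mathbb E|\hat u|^2$. Hence

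$$
\sup_u\mathbb E_u|\hat u-u|^2\ge\mathbb E|\hat u-u|^2\ge1-2\sqrt q\,t+t^2\ge1-q.\qquad∎
$$

## Appendix B: Proof of Proposition 4.1

Here $u$ is fixed. Tree statistics are equivariant under rotations, so their risks do not depend on $u$. Write $\tau=[g;\tau_1,\dots,\tau_{j-1}]$ for the tree whose root has label $g$ and subtrees $\tau_1,\dots,\tau_{j-1}$. For a second tree $\tau'=[g';\tau'_1,\dots,\tau'_{j'-1}]$, define recursively

$$
\mu(\tau)=a\sqrt j\,\theta_j(g)\prod_{r<j}\mu(\tau_r),
$$

$$
K(\tau,\tau')=\mu(\tau)\mu(\tau')+\mathbf 1(j=j')\,\frac{a\int gg'\,\mathrm dF^*}{(j-1)!}\sum_{\chi}\prod_{r<j}K(\tau_r,\tau'_{\chi(r)}), \tag{B.1}
$$

where $\chi$ runs over the permutations of $\{1,\dots,j-1\}$.

**Lemma B.1.** *Under A1, $\mathbb E\,u^\top S_\tau\to\mu(\tau)$ and $\mathbb E\,S_\tau^\top S_{\tau'}\to K(\tau,\tau')$.*

*Proof.* By (2.3), $\mathbb E\{g(Y)H_j(X)\}=\pi\theta_j(g)u^{\otimes j}$ for $j\ge1$. Distinct vertices use independent observations, which gives the first limit.

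For the second, (2.2) and $z=u^\top(v+v')$ yield

$$
\mathbb E\big(e^{v^\top X-|v|^2/2}\,e^{v'^\top X-|v'|^2/2}\mid T\big)=e^{Tz-z^2/2+v^\top v'}.
$$

Separating the two components of the mixture, we obtain

$$
\mathbb E\{g(Y)g'(Y)H_j(X)\otimes H_{j'}(X)\}=(1-\pi)\,\mathbf 1(j=j')\,\frac{\int gg'\,\mathrm dF^*}{j!}\,E_j+\pi E'. \tag{B.2}
$$

Here $E_j$ is the sum of the $j!$ ways of joining the indices of the first factor to those of the second by Kronecker deltas. The tensor $E'$ is a finite linear combination whose coefficients do not depend on $d$ or $\pi$. In each of its terms, some indices of the first factor are joined to indices of the second, and all others carry a copy of $u$. No delta joins two indices of the same factor.

In the double sum defining $S_\tau^\top S_{\tau'}$, call a vertex of $\tau$ and a vertex of $\tau'$ *matched* if they use the same observation. Let $N=|\tau|+|\tau'|$. A given matching with $s$ pairs arises from $\{1+o(1)\}n^{N-s}$ pairs of injections. Each of the $N-2s$ unmatched vertices contributes a factor $\pi$ through its expectation. The resulting scalar factor is

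$$
\{1+o(1)\}\,n^{N-s}(\pi/d)^N\pi^{N-2s}=\{1+o(1)\}\,a^{N-s}d^{-s}.
$$

Expand every matched pair by (B.2), and regard the scalar product as one more delta joining the two dangling edges. Each resulting contraction splits into paths, which end in two copies of $u$ and have value $1$, and loops, which have value $d$.

A loop alternates between edges of $\tau$ and edges of $\tau'$. An edge of $\tau$ on a loop is the upper edge of a matched vertex, whose parent, if any, is also matched. Hence there are at most $s$ loops. Terms with fewer loops are $O(1/d)$, and terms involving $E'$ are $O(\pi)$.

In every remaining term, the upper edge of each matched vertex of $\tau$ lies on a loop with exactly one edge from each tree. If $s=0$, the contribution tends to $\mu(\tau)\mu(\tau')$. If $s>0$, the root of $\tau$ is matched, since parents of matched vertices are matched. Its loop consists of the two dangling edges. Thus the roots are matched together, $j=j'$, and their upper edges are joined.

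The other edges at the two roots are then joined according to a permutation $\chi$. If the root of $\tau_r$ is matched, its loop forces it to be matched with the root of $\tau'_{\chi(r)}$, again with upper edges joined. Repeating this argument down the trees shows that the rest of the term is an arbitrary surviving term for each pair $(\tau_r,\tau'_{\chi(r)})$. The pair of roots contributes $a\,j\int gg'\,\mathrm dF^*/j!$ in the limit. This is (B.1). ∎

**Proof of Proposition 4.1.** Adding a constant to $g$ does not change $\theta_j(g)$. The supremum defining $c_j$ may therefore be taken over $\int g^2\,\mathrm dF^*=1$. Replacing such a $g$ by $\theta_j(g)g$, we obtain bounded functions $g_j$ with

$$
\theta_j(g_j)=\int g_j^2\,\mathrm dF^*=:\tilde c_j,
$$

where $\tilde c_j$ can be made arbitrarily close to $c_j$, or arbitrarily large if $c_j=\infty$.

Consider the polynomials $\tilde I(t)=\sum_{j\le J}j\tilde c_jt^{j-1}$ obtained in this way. They form an upward directed family on $[0,1)$, with supremum $I(t)$ for $t>0$ and $c_1>0$ for $t=0$. Since $q<q_-(a)$, the open sets $\{t:a(1-t)\tilde I(t)>t\}$ cover $[0,q]$. By compactness, one of them does. For this $\tilde I$, put

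$$
\Psi(t)=\frac{a\tilde I(t)}{1+a\tilde I(t)}.
$$

Then $\Psi(t)-t$ is bounded below by a positive constant on $[0,q]$. The iterates of $\Psi$ started at $0$ therefore exceed $q$ after finitely many steps.

Extend $S$, $\mu$, $K$ and the bracket multilinearly to finite linear combinations of trees. Suppose that a combination $\omega$ satisfies $\mu(\omega)=K(\omega,\omega)=t$, as $\omega=0$ does with $t=0$. Let

$$
\omega'=\sum_{j\le J}\sqrt j\,[g_j;\underbrace{\omega,\dots,\omega}_{j-1}],\qquad\lambda=a\tilde I(t).
$$

The recursions give $\mu(\omega')=\lambda$ and $K(\omega',\omega')=\lambda^2+\lambda$. Hence $\omega'/(1+\lambda)$ has the same property with $\Psi(t)$ in place of $t$. After finitely many steps we reach a combination $\omega$ with $t>q$. By Lemma B.1,

$$
\mathbb E|S_\omega-u|^2\to1-2t+t<1-q.\qquad∎
$$

## Appendix C: Proof of Proposition 4.3

By equivariance, we may fix $u$. The $n-n'$ observations used to build $\Pi$ satisfy A1 with the same $a$.

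Let $0<q<q_-(a)$, and take the combination constructed in Appendix B. Its limiting risk is strictly below $1-q$. It is also a continuous function of the labels in $L^2$ of the sum of $F^*$ and the distribution of $Y^\circ$. Polynomials in $\arctan$ are dense in that space by the Weierstrass theorem, and tree statistics are multilinear in their labels. Hence a fixed finite combination $S$ of the $S_{\tau_r}$ has limiting risk below $1-q$. For large $d$, it lies in the range of $\Pi$, so $|\Pi u-u|\le|S-u|$. Letting $q\uparrow q_-(a)$ gives

$$
\limsup\mathbb E|\Pi u-u|^2\le1-q_-(a). \tag{C.1}
$$

The variable $u^\top S_{\tau_1}$ has mean tending to $a\theta_1(\arctan)>0$ and variance $O(n\pi^2/d^2)=o(1)$. Moreover, $|S_{\tau_1}|=O_P(1)$ by Lemma B.1. Since $|\Pi u|\ge u^\top S_{\tau_1}/|S_{\tau_1}|$, we obtain $1/|\Pi u|=O_P(1)$.

From (2.1), $\mathbb E(YX)=\pi\beta$ and $\mathbb E\{Y^2(XX^\top-I_d)\}=2\pi\beta\beta^\top$. Given $\Pi$, the means of $\hat\varrho$ and $\hat\nu$ are therefore $\pi\Pi\beta$ and $\pi|\Pi\beta|^2$. Assumption A2 gives $\mathbb E(Y^4\mid X)\le C(1+T^4)$, and $\operatorname{tr}\Pi\le\log d$. The conditional mean squared deviations of $\hat\varrho$ and $\hat\nu$ are thus $O(\log^2d/n')=o(\pi^2)$. It follows that

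$$
\hat\varrho/\pi=\Pi\beta+o_P(1),\qquad\hat\nu/\pi=|\Pi\beta|^2+o_P(1).
$$

Since $1/|\Pi\beta|=O_P(1)$, we get $|\hat\beta-\Pi\beta|=o_P(1)$. The loss is bounded and uniformly continuous, so (C.1) completes the proof. ∎

## Appendix D: Proof of Proposition 5.1

Write $\mathbb EN(v)/n=(1-\pi)p_0+\pi p_1(v)$, separating the two components. By rotation invariance, $p_0$ is the same for all unit vectors $v$. The standard normal density is below $0.4$, so $p_0\le\sigma$.

In the second component, $Y-bv^\top X$ is centered normal with variance $\sigma^2+b^2|v-u|^2$, and $3/4\le b^2\le1$. Hence

$$
|v-u|\le\sigma\ \Longrightarrow\ p_1(v)\ge\Pr(|T|\le2^{-1/2})-\Pr(|T|>3)>\tfrac12,
$$

$$
|v-u|>4\sigma\ \Longrightarrow\ p_1(v)\le0.8/\sqrt{13}<\tfrac14 .
$$

The net contains a point of the first kind. Thus $|\check u_\sigma-u|\le4\sigma$ whenever $|N(v)-\mathbb EN(v)|\le n\pi/8$ throughout the net.

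Each $N(v)$ is binomial with success probability at most $\sigma+\pi$. By Bernstein's inequality and a union bound, the exceptional event has probability at most

$$
2\Big(\frac3\sigma\Big)^d\exp\Big\{-\frac{n\pi^2}{135(\sigma+\pi)}\Big\}\le2\Big(\frac\sigma3\Big)^d.\qquad∎
$$

## Appendix E: Proof of Proposition 5.2

Choose $s\in(\sigma,1/2]$ with $16s^2\le17\sigma^2$ and $a>270s\log(3/s)$. Put $\rho=\sqrt{1-s^2}/b\in(0,1)$. For $0<t<1$, let

$$
U_tg(x)=\mathbb E\,g\big(tx+\sqrt{1-t^2}\,G\big),\qquad G\sim\mathcal N(0,I_{nd}).
$$

This operator multiplies the Hermite component of degree $j$ by $t^j$. Nelson's inequality [16] states that $\|U_tg\|_{1+t^{-2}}\le\|g\|_2$ under the standard Gaussian measure. It extends to vector-valued $g$ because $|U_tg|\le U_t|g|$.

Replacing each $X_i$ by $\rho X_i+\sqrt{1-\rho^2}\,G_i$ turns model (5.1) into the same model with $s$ in place of $\sigma$. Let $\check u_s$ be the search estimator for that model, and let $\psi=U_\rho\check u_s$, where $U_\rho$ acts on the covariates with the responses fixed. Jensen's inequality and Proposition 5.1 give, for large $d$,

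$$
\mathbb E_u|\psi-u|^2\le16s^2+8(s/3)^d. \tag{E.1}
$$

Let $\psi_D$ be the Hermite expansion of $\psi$ in the covariates, truncated at degree $D$. It is a moment estimator of degree $D$. Let $Q$ be the distribution under which all covariate entries and responses are independent standard normal, and put $p=1+1/\rho>2$. Since $U_\rho=U_{\sqrt\rho}U_{\sqrt\rho}$ and $|\check u_s|=1$, Nelson's inequality yields

$$
\|\psi-\psi_D\|_{L^p(Q)}\le\rho^{D/2}.
$$

With $\phi$ the standard normal density, one observation has density $1+\pi(r-1)$ relative to its distribution under $Q$, where

$$
r(x,y)=\frac{\phi\{(y-b\,u^\top x)/\sigma\}}{\sigma\,\phi(y)}.
$$

The function $\psi-\psi_D$ does not depend on $X_i$ when $|Y_i|>3$. In computing its second moment, we may therefore replace $r$ on $\{|y|>3\}$ by its Gaussian average over $x$, which is $1$. After this change, $0\le r\le e^{9/2}/\sigma$ and $\mathbb E_Qr=1$.

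Let $p'=p/(p-2)$. For $\pi\le1/2$, Taylor's formula gives $\mathbb E_Q\{1+\pi(r-1)\}^{p'}\le1+C_1\pi^2$, where $C_1$ depends only on $\sigma$ and $s$. By independence and Hölder's inequality,

$$
\mathbb E_u|\psi-\psi_D|^2\le\exp(C_1n\pi^2)\,\rho^{D}.
$$

Since $n\pi^2=O(d)$, this tends to zero, uniformly in $u$, for $D=\lceil Cd\rceil$ with $C$ large enough. Combining this with (E.1) proves the result. ∎
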